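\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\nK}[1]{\|#1\|_K}

\title{A Short Convergence Proof for Momentum-based\\ Decentralized Policy Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

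\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Jiang et al.\ on momentum-based decentralized policy gradient tracking (\texttt{MDPGT}), the result behind its $\mathcal{O}(N^{-1}\epsilon^{-3})$ sample complexity. Earlier analyses of this family of methods couple four error recursions or construct a Lyapunov function. We instead write the consensus error as an explicit convolution and bound it by the triangle inequality in one norm on sequences. The errors are then controlled by a single number, which satisfies a single scalar inequality. The theorem is recovered with its original constants and step sizes. The proof also shows that one of its three step-size conditions and two of its six error terms can be deleted.
\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), $N$ agents with private rewards maximize their average return while talking only to their neighbors. For this task, \citet{jiang} introduced \texttt{MDPGT}, which feeds an importance-weighted recursive momentum estimator into a gradient tracker. Their Theorem~1 bounds the mean squared gradient at the output explicitly. It implies that, for small $\epsilon$, each agent needs $\mathcal{O}(N^{-1}\epsilon^{-3})$ trajectories to reach $\E\|\nabla J\|\le\epsilon$.

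Their proof follows the analysis of \texttt{GT-HSGD} by \citet{xin} and uses ten lemmas. It derives one-step inequalities for the averaged estimation error, the stacked estimation error, the consensus error and the tracking error. These four inequalities depend on each other, so they must be summed and eliminated in turn. The network part of the algorithm, however, is a linear filter with an explicit kernel. This suggests the question:

\begin{quote}
\emph{Can the full guarantee for \texttt{MDPGT} be proved without solving a system of error recursions?}
\end{quote}

We show that it can. Table~\ref{tab} compares the analyses. Specifically:
\begin{enumerate}
\item We prove Theorem~\ref{thm} from three short lemmas, all proved here. The tracking error is never estimated, and there is no potential function whose weights must be found.
\item The simplification rests on one observation. The increments of the gradient estimator, which drive the disagreement between agents, are bounded by $3\sqrt{N\beta}\,Q$. Here $\beta$ is the momentum coefficient and $Q$ is the quantity that already bounds the averaged estimation error. The step-size condition makes $\sqrt{N\beta}$ small enough to cancel even the worst-case gain $\lambda/(1-\lambda)^2$ of the network. Noise and drift can therefore go through the network together, in one triangle inequality.
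\item Theorem~\ref{thm} implies Theorem~1 of \citet{jiang} with every constant intact (Corollary~\ref{cor1}). The same proof gives Theorem~1 of \citet{xin} (Remark~\ref{rem:hsgd}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{\textit{Analyses of gradient tracking with recursive momentum.}}\label{tab}
\smallskip
\begin{tabular}{llc}
\toprule
\textbf{Analysis} & \textbf{Errors are closed by} & \textbf{Spectral gap in noise terms}\\
\midrule
\citet{xin} & four coupled recursions & yes\\
\citet{jiang} & four coupled recursions & yes\\
\citet{mancino} & a Lyapunov function & yes\\
This paper & one scalar inequality & no\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Related Works.}
The closest analysis is that of \citet{xin}, and we keep its standard ascent step for the network average. The estimator and the linear recursion for its error come from \citet{cutkosky} and \citet{trandinh}, and its policy gradient form from \citet{huang}. \citet{mancino} treat the more general composite problem with Lyapunov functions whose coefficients solve systems of nonlinear inequalities. \citet{chen} extend the rate to natural policy gradients.

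The tools we use for the network are also known. Bounding norms of whole sequences and closing a loop of gain below one is the small-gain method, which \citet{nedic} applied to deterministic, strongly convex gradient tracking. \citet{koloskova} unroll the tracking recursion. \citet[Lemma~3]{alghunaim} give an exact convolution formula for the disagreement, of which Eq.~\ref{conv} is a summation-by-parts variant. They study strongly convex problems without momentum, and use separate gains for noise and drift. Finally, the quadratic bound on the variance of importance weights is due to \citet{xu}; we include a first-order proof for completeness. Our contribution is the observation in item~2 and the short proof that results.

\section{Preliminaries}
We recall the model used in the analysis of \citet{jiang}.

\subsection{MARL Formulation}
Agent $i\in\{1,\dots,N\}$ has a policy $\pi^i_{\bx}$ with parameter $\bx\in\mathbb{R}^d$, and rewards $r^i_h\in[-R,R]$. A trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ has law $p_i(\tau|\bx)$, which is $\prod_{h<H}\pi^i_{\bx}(a_h|s_h)$ times a factor independent of $\bx$. We write $\E_{\bx}$ for expectation under this law. With discount factor $\gamma\in(0,1]$, the objective is
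\[
J(\bx)=\frac1N\sum_{i=1}^NJ_i(\bx),\qquad J_i(\bx)=\E_{\bx}\sum_{h<H}\gamma^hr^i_h,
\]
and $J^*$ denotes an upper bound on $J$. Agents communicate through a mixing matrix $\bW\in\mathbb{R}^{N\times N}$.

\subsection{Decentralized Policy Gradient}
Each agent uses the estimator
\begin{equation}\label{est}
\bg_i(\tau|\bx)=\sum_{h<H}c^i_h(\tau)\,\nabla\log\pi^i_{\bx}(a_h|s_h),
\end{equation}
where $c^i_h=\sum_{t=0}^{H-1}\gamma^tr^i_t$ for REINFORCE \citep{williams} and $c^i_h=\sum_{t=h}^{H-1}\gamma^tr^i_t$ for PGT \citep{sutton}. Both satisfy the classical identity $\E_{\bx}\bg_i(\tau|\bx)=\nabla J_i(\bx)$, and our results cover both.

\section{The Algorithm: MDPGT}
\subsection{Importance Sampling}
Define the importance weight and the weighted gradient difference by
\[
\upsilon_i(\tau|\bx',\bx)=\frac{p_i(\tau|\bx')}{p_i(\tau|\bx)}=\prod_{h<H}\frac{\pi^i_{\bx'}(a_h|s_h)}{\pi^i_{\bx}(a_h|s_h)},\qquad
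\mathbf{d}_i(\tau|\bx',\bx)=\bg_i(\tau|\bx)-\upsilon_i(\tau|\bx',\bx)\,\bg_i(\tau|\bx').
\]
A change of measure gives $\E_{\bx}\upsilon_i=1$ and $\E_{\bx}\mathbf{d}_i=\nabla J_i(\bx)-\nabla J_i(\bx')$.

\subsection{Algorithmic Framework}
We write $\bx_k=(\bx^1_k,\dots,\bx^N_k)$ for the stacked parameters and $\bar\bx_k=\frac1N\sum_i\bx^i_k$ for their average, and likewise for other variables. Matrices of size $N\times N$ act on the agent index.

All agents start at $\bx^i_0=\bar\bx_0$, with $\bv_0=\bu_{-1}=\mathbf 0$. The first surrogate $\bu^i_0$ is the average of $\bg_i(\cdot|\bar\bx_0)$ over $|\mathcal B|\ge1$ trajectories drawn from $p_i(\cdot|\bar\bx_0)$. At each step $k\ge1$, agent $i$ draws one trajectory $\tau^i_k\sim p_i(\cdot|\bx^i_k)$. Given the past, the trajectories drawn at any one step are independent. The updates are
\begin{align}
\bu^i_k&=\beta\,\bg_i(\tau^i_k|\bx^i_k)+(1-\beta)\big[\bu^i_{k-1}+\mathbf{d}_i(\tau^i_k|\bx^i_{k-1},\bx^i_k)\big]&&(k\ge1),\label{upu}\\
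\bv_{k+1}&=\bW\bv_k+\bu_k-\bu_{k-1},\qquad \bx_{k+1}=\bW(\bx_k+\eta\bv_{k+1})&&(k\ge0).\label{upx}
\end{align}
The output $\tilde\bx_K$ is drawn uniformly from $\{\bx^i_k:1\le i\le N,\ 1\le k\le K\}$. Our bounds also hold if $k=0$ is included.

\section{Theoretical Convergence}
We work under the three assumptions of \citet{jiang}. The lemmas and all proofs are in the supplementary materials.

\begin{assumption}\label{a1}
$\|\nabla\log\pi^i_{\bx}(a|s)\|\le C_g$ and $\|\nabla^2\log\pi^i_{\bx}(a|s)\|\le C_h$ for all $i,\bx,s,a$.
\end{assumption}
\begin{assumption}\label{a2}
$\bW$ is doubly stochastic and $\lambda:=\|\bW-\bP\|<1$, where $\bP=\frac1N\mathbf 1\mathbf 1^\top$.
\end{assumption}
\begin{assumption}\label{a3}
$\E_{\bx}(\upsilon_i(\tau|\bx',\bx)-1)^2\le\mathcal M$ for all $i,\bx,\bx'$.
\end{assumption}

The variance in Assumption~\ref{a3} is taken under the sampling law, which is how Lemmas~2 and~3 of \citet{jiang} use it. Let $L,G,\sigma_i,C_\upsilon$ be any positive constants such that, for all $i,\tau,\bx,\bx'$,
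\begin{equation}\label{const}
\begin{aligned}
\|\bg_i(\tau|\bx)\|&\le G,&\quad \|\bg_i(\tau|\bx)-\bg_i(\tau|\bx')\|&\le L\|\bx-\bx'\|,\\
\E_{\bx}\|\bg_i(\tau|\bx)-\nabla J_i(\bx)\|^2&\le\sigma_i^2,& \E_{\bx}(\upsilon_i(\tau|\bx',\bx)-1)^2&\le C_\upsilon\|\bx-\bx'\|^2.
\end{aligned}
\end{equation}
Lemma~\ref{l1} shows that such constants exist. For PGT with $\gamma<1$, it allows the values given by \citet{jiang}:
\[
L=\frac{C_hR}{(1-\gamma)^2},\qquad G=\sigma_i=\frac{C_gR}{(1-\gamma)^2},\qquad C_\upsilon=H(2HC_g^2+C_h)(\mathcal M+1).
\]
We do not need $J$ itself to be $L$-smooth.

\subsection{Main Results}
Put
\[
D=96(L^2+G^2C_\upsilon),\quad \Delta=J^*-J(\bar\bx_0),\quad \bar\sigma^2=\frac1N\sum_i\sigma_i^2,\quad \chi^2=\frac1N\sum_i\|\nabla J_i(\bar\bx_0)-\nabla J(\bar\bx_0)\|^2 .
\]

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a3}, choose $\eta>0$ and $\beta$ with
\begin{equation}\label{step}
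N\beta=D\eta^2\le\min\Big\{1,\ \frac{(1-\lambda)^4}{6\lambda^2}\Big\},
\end{equation}
where the second entry is $+\infty$ if $\lambda=0$. Then for every $K\ge1$,
\begin{equation}\label{main}
\E\|\nabla J(\tilde\bx_K)\|^2\le\frac{4\Delta}{\eta K}+\frac{4\bar\sigma^2}{N|\mathcal B|\beta K}+\frac{8\beta\bar\sigma^2}{N}+\frac{8\lambda^2\chi^2}{(1-\lambda^2)^3K}.
\end{equation}
\end{theorem}

The original theorem follows at once. Its single-trajectory version is the case $|\mathcal B|=1$.

\begin{corollary}[Theorem~1 of \citealp{jiang}]\label{cor1}
Under Assumptions~\ref{a1}--\ref{a3}, suppose that $\beta=D\eta^2/N$ and
\[
0<\eta\le\min\bigg\{\frac{(1-\lambda^2)^2}{\lambda\sqrt{12844L^2+9792G^2C_\upsilon}},\ \frac{\sqrt{N(1-\lambda^2)}\,\lambda}{31\sqrt{L^2+G^2C_\upsilon}},\ \frac1{6\sqrt{6(L^2+G^2C_\upsilon)}}\bigg\}.
\]
Then for every $K\ge2$,
\begin{align*}
\E\|\nabla J(\tilde\bx_K)\|^2\le{}&\frac{4\Delta}{\eta K}+\frac{4\bar\sigma^2}{N|\mathcal B|\beta K}+\frac{8\beta\bar\sigma^2}{N}\\
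&+\frac{34\lambda^2\sum_i\|\nabla J_i(\bar\bx_0)\|^2}{KN(1-\lambda^2)^3}+\frac{68\lambda^2\bar\sigma^2}{(1-\lambda^2)^3|\mathcal B|K}+\frac{204\lambda^2\beta^2\bar\sigma^2}{(1-\lambda^2)^3}.
\end{align*}
\end{corollary}

\begin{remark}
The middle step-size condition, which forces $\eta\to0$ as $\lambda\to0$, is never used. Deleting the last two terms improves the bound only by a constant factor, since under Eq.~\ref{step} they are at most constant multiples of the second and third terms. This is why the proof has no need to follow them separately.
\end{remark}

Tuning the parameters gives the sample complexity.

\begin{corollary}\label{cor2}
Under Assumptions~\ref{a1}--\ref{a3}, let $K\ge N^2\max\{1,15\lambda^3/(1-\lambda)^6\}$, and take $\eta=N^{2/3}/(\sqrt D K^{1/3})$, $\beta=N^{1/3}/K^{2/3}$ and $|\mathcal B|=\lceil K^{1/3}/N^{2/3}\rceil$. Then
\[
\E\|\nabla J(\tilde\bx_K)\|^2\le\frac{4\sqrt D\,\Delta+12\bar\sigma^2}{(NK)^{2/3}}+\frac{8\lambda^2\chi^2}{(1-\lambda^2)^3K}.
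\]
In particular, for small $\epsilon$, $\mathcal O(N^{-1}\epsilon^{-3})$ trajectories per agent suffice for $\E\|\nabla J(\tilde\bx_K)\|\le\epsilon$.
\end{corollary}

\section{Conclusions}
The guarantee for \texttt{MDPGT} follows from two explicit convolutions, one for the estimator and one for the network, together with the usual ascent inequality. Orthogonality of the noise is needed only for the initial mini-batch and for the factor $1/N$ in the averaged error. The network is handled by the triangle inequality alone. We have not tried to sharpen the dependence on the spectrum of $\bW$; the finer kernel estimates of \citet{alghunaim} may be useful for that.

\begin{thebibliography}{99}
\bibitem[Alghunaim et~al.(2026)]{alghunaim} S.~A. Alghunaim, H.~Cai and A.~H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
\bibitem[Chen et~al.(2022)]{chen} J.~Chen, J.~Feng, W.~Gao and K.~Wei. Decentralized natural policy gradient with variance reduction for collaborative multi-agent reinforcement learning. arXiv:2209.02179, 2022.
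\bibitem[Cutkosky and Orabona(2019)]{cutkosky} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem[Huang et~al.(2020)]{huang} F.~Huang, S.~Gao, J.~Pei and H.~Huang. Momentum-based policy gradient methods. \emph{ICML}, 2020. arXiv:2007.06680.
\bibitem[Jiang et~al.(2021)]{jiang} Z.~Jiang, X.~Y. Lee, S.~Y. Tan, K.~L. Tan, A.~Balu, Y.~M. Lee, C.~Hegde and S.~Sarkar. MDPGT: Momentum-based decentralized policy gradient tracking. arXiv:2112.02813, 2021.
\bibitem[Koloskova et~al.(2021)]{koloskova} A.~Koloskova, T.~Lin and S.~U. Stich. An improved analysis of gradient tracking for decentralized machine learning. \emph{NeurIPS}, 2021. arXiv:2202.03836.
\bibitem[Mancino-Ball et~al.(2022)]{mancino} G.~Mancino-Ball, S.~Miao, Y.~Xu and J.~Chen. Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization. arXiv:2211.11954, 2022.
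\bibitem[Nedi\'c et~al.(2017)]{nedic} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 2017. arXiv:1607.03218.
\bibitem[Sutton et~al.(1999)]{sutton} R.~S. Sutton, D.~McAllester, S.~Singh and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NIPS}, 1999.
\bibitem[Tran-Dinh et~al.(2019)]{trandinh} Q.~Tran-Dinh, N.~H. Pham, D.~T. Phan and L.~M. Nguyen. Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization. arXiv:1905.05920, 2019.
\bibitem[Williams(1992)]{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 1992.
\bibitem[Xin et~al.(2021)]{xin} R.~Xin, U.~A. Khan and S.~Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. \emph{ICML}, 2021. arXiv:2102.06752.
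\bibitem[Xu et~al.(2019)]{xu} P.~Xu, F.~Gao and Q.~Gu. An improved convergence analysis of stochastic variance-reduced policy gradient. arXiv:1905.12615, 2019.
\end{thebibliography}

\section*{Supplementary Materials}
Throughout, $\ell^2=2(L^2+G^2C_\upsilon)$, so that $N\beta=48\ell^2\eta^2$.

\subsection*{Auxiliary Lemmas and Their Proofs}
Only the first lemma concerns reinforcement learning.

\begin{lemma}\label{l1}
(a) If $\sum_h|c^i_h(\tau)|\le\Gamma$ for all $i,\tau$, then Eq.~\ref{const} holds with $G=\sigma_i=\Gamma C_g$, $L=\Gamma C_h$ and any $C_\upsilon\ge H^2C_g^2(\mathcal M+1)$. One may always take $\Gamma=H^2R$, and for PGT with $\gamma<1$ one may take $\Gamma=R/(1-\gamma)^2$.

(b) Eq.~\ref{const} implies $\E_{\bx}\|\mathbf{d}_i(\tau|\bx',\bx)\|^2\le\ell^2\|\bx-\bx'\|^2$. Consequently $\nabla J_i$ and $\nabla J$ are $\ell$-Lipschitz.
\end{lemma}
\begin{proof}
(a) The values of $\Gamma$ follow from $|c^i_h|\le HR$ and, for PGT, $|c^i_h|\le R\gamma^h/(1-\gamma)$. The values of $G$ and $L$ follow from Eq.~\ref{est} and Assumption~\ref{a1}. A variance is at most the second moment, so $\sigma_i=G$ is allowed. Now let $w_t=\upsilon_i(\tau|\bx+t(\bx'-\bx),\bx)$. Then $w_0=1$ and $|\partial_t\log w_t|\le HC_g\|\bx'-\bx\|$, so
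\[
(w_1-1)^2=\Big(\int_0^1w_t\,\partial_t\log w_t\,dt\Big)^2\le H^2C_g^2\|\bx'-\bx\|^2\int_0^1w_t^2\,dt .
\]
Take expectations and use $\E_{\bx}w_t^2\le\mathcal M+1$.

(b) Write $\mathbf{d}_i=[\bg_i(\tau|\bx)-\bg_i(\tau|\bx')]+(1-\upsilon_i)\bg_i(\tau|\bx')$ and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Since $\E_{\bx}\mathbf{d}_i=\nabla J_i(\bx)-\nabla J_i(\bx')$, Jensen's inequality gives the Lipschitz bound.
\end{proof}

Fix $K$. We let the algorithm run one step past $\bx_K$, which does not affect the output. For a random sequence $\mathbf a=(\mathbf a^i_k)$, define the norm
\[
\nK{\mathbf a}=\Big(\frac1N\sum_{i=1}^N\sum_{k=0}^K\E\|\mathbf a^i_k\|^2\Big)^{1/2}.
\]
A sequence in $\mathbb R^d$, such as $\bar\bu$, is treated as $N$ equal copies. Delaying a sequence and padding it with zeros does not increase its norm. Hence, for deterministic $N\times N$ matrices $\mathbf M_j$, the triangle inequality gives
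\begin{equation}\label{young}
\mathbf b_k=\sum_{j=0}^k\mathbf M_j\mathbf a_{k-j}\ \text{ for all }k\quad\Longrightarrow\quad\nK{\mathbf b}\le\Big(\sum_{j\ge0}\|\mathbf M_j\|\Big)\nK{\mathbf a}.
\end{equation}

We name the local gradients, the estimation error and the consensus error:
\[
\bh^i_k=\nabla J_i(\bx^i_k),\qquad \be_k=\bu_k-\bh_k,\qquad \by_k=(\bI-\bP)\bx_k .
\]
The increments are $\bdel_k=\bx_k-\bx_{k-1}$ and $\bz_k=\bu_k-\bu_{k-1}$ for $k\ge1$, with $\bdel_0=\mathbf 0$ and $\bz_0=\be_0$. By Lemma~\ref{l1}(b) and induction on $k$, all these variables are square integrable. Define the finite numbers $\nu,\zeta,Q\ge0$ by
\begin{equation}\label{defs}
\nu^2=\frac{\bar\sigma^2}{N|\mathcal B|\beta}+\frac{2K\beta\bar\sigma^2}{N},\qquad
\zeta^2=\frac{2\lambda^2\chi^2}{(1-\lambda^2)^3},\qquad
Q^2=\nu^2+\frac{\nK{\bdel}^2}{24\eta^2}.
\end{equation}
The next two lemmas assume Eq.~\ref{step} and bound the errors in terms of $Q$.

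\begin{lemma}\label{l2}
$\nK{\bar\be}\le Q$ and $\nK{\bz}\le3\sqrt{N\beta}\,Q$.
\end{lemma}
\begin{proof}
Let $\bxi_0=\be_0$ and $\bxi_k=\be_k-(1-\beta)\be_{k-1}$, so that $\be_k=\sum_{j=0}^k(1-\beta)^j\bxi_{k-j}$. For $k\ge1$, Eq.~\ref{upu} gives
\[
\bxi^i_k=\beta\big[\bg_i(\tau^i_k|\bx^i_k)-\bh^i_k\big]+(1-\beta)\big[\mathbf{d}_i(\tau^i_k|\bx^i_{k-1},\bx^i_k)-(\bh^i_k-\bh^i_{k-1})\big].
\]
Given the past, both brackets are centered. Thus $\E\|\bxi^i_k\|^2\le2\beta^2\sigma_i^2+2\ell^2\E\|\bdel^i_k\|^2$ by Eq.~\ref{const} and Lemma~\ref{l1}(b). Also, $\bxi^i_0$ is centered and $\E\|\bxi^i_0\|^2\le\sigma_i^2/|\mathcal B|$. Summing,
\begin{equation}\label{noise}
\nK{\bxi}^2\le\frac{\bar\sigma^2}{|\mathcal B|}+2K\beta^2\bar\sigma^2+2\ell^2\nK{\bdel}^2=N\beta Q^2 .
\end{equation}
The $\bxi^i_k$ are martingale differences in $k$ and conditionally independent in $i$, so they are pairwise orthogonal in mean square. Therefore
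\[
\nK{\bar\be}^2=\frac1{N^2}\sum_{i=1}^N\sum_{k=0}^K\sum_{j=0}^k(1-\beta)^{2j}\,\E\|\bxi^i_{k-j}\|^2\le\frac{\nK{\bxi}^2}{N\beta}\le Q^2 .
\]
For the second claim, $\bz_0=\bxi_0$ and $\bz_k=\bxi_k-\beta\be_{k-1}+(\bh_k-\bh_{k-1})$ for $k\ge1$. Hence
\[
\nK{\bz}\le\nK{\bxi}+\beta\nK{\be}+\ell\nK{\bdel}.
\]
Eq.~\ref{young} gives $\beta\nK{\be}\le\nK{\bxi}$. By Eq.~\ref{noise}, each of the three terms is therefore at most $\sqrt{N\beta}\,Q$.
\end{proof}

From now on we split squares with $(a+b)^2\le\frac43a^2+4b^2$.

\begin{lemma}\label{l3}
$\bar\bx_{k+1}=\bar\bx_k+\eta\bar\bu_k$ for all $k\ge0$, and $\nK{\by}^2\le\eta^2(2Q^2+4\zeta^2)$.
\end{lemma}
\begin{proof}
Averaging Eq.~\ref{upx} over the agents and telescoping gives $\bar\bv_{k+1}=\bar\bu_k$, and hence the first claim. Let $\bA=\bW-\bP$. Since $\bW\bP=\bP\bW=\bP$, we have $(\bI-\bP)\bW=\bA=\bA(\bI-\bP)$ and $\bA\bW=\bA^2$. So Eq.~\ref{upx} gives
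\[
\by_{k+1}=\bA\by_k+\eta\bA\bv_{k+1},\qquad \bA\bv_{k+1}=\bA(\bA\bv_k)+\bA(\bu_k-\bu_{k-1}).
\]
As $\by_0=\bv_0=\mathbf 0$, these unroll to $\by_k=\eta\sum_{m=1}^k\bA^{k-m}\bA\bv_m$ and $\bA\bv_m=\sum_{t=0}^{m-1}\bA^{m-t}(\bu_t-\bu_{t-1})$. The increment with index $t$ thus occurs $k-t$ times in $\by_k$, each time multiplied by $\eta\bA^{k-t}$. Since $\bu_0-\bu_{-1}=\bz_0+\bh_0$,
\begin{equation}\label{conv}
\frac{\by_k}{\eta}=\sum_{j=1}^kj\bA^j\bz_{k-j}+k\bA^k(\bI-\bP)\bh_0 .
\end{equation}
We have $\sum_jj\lambda^j=\lambda/(1-\lambda)^2$ and $\sum_kk^2\lambda^{2k}=\lambda^2(1+\lambda^2)/(1-\lambda^2)^3$. The second identity shows that the last term of Eq.~\ref{conv}, as a sequence in $k$, has norm at most $\zeta$. By Eq.~\ref{young}, Lemma~\ref{l2} and Eq.~\ref{step},
\[
\frac{\nK{\by}}{\eta}\le\frac{\lambda}{(1-\lambda)^2}\cdot3\sqrt{N\beta}\,Q+\zeta\le\sqrt{3/2}\;Q+\zeta .
\]
Squaring gives the second claim.
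\end{proof}

\subsection*{Proof of Theorem~\ref{thm}}
\begin{proof}
We first bound $Q$. For $k\ge1$ we have $\bdel^i_k=\eta\bar\bu_{k-1}+(\by^i_k-\by^i_{k-1})$, and the bracket sums to zero over $i$. Hence $\nK{\bdel}^2\le\eta^2\nK{\bar\bu}^2+4\nK{\by}^2$. By Eq.~\ref{defs} and Lemma~\ref{l3},
\[
Q^2\le\nu^2+\tfrac1{24}\nK{\bar\bu}^2+\tfrac13Q^2+\tfrac23\zeta^2,
\]
that is,
\begin{equation}\label{loop}
Q^2\le\tfrac32\nu^2+\tfrac1{16}\nK{\bar\bu}^2+\zeta^2 .
\end{equation}

Next comes the ascent step. Since $\nabla J$ is $\ell$-Lipschitz and $\bar\bx_{k+1}=\bar\bx_k+\eta\bar\bu_k$,
\begin{align*}
\frac2\eta\big(J(\bar\bx_{k+1})-J(\bar\bx_k)\big)&\ge2\langle\nabla J(\bar\bx_k),\bar\bu_k\rangle-\ell\eta\|\bar\bu_k\|^2\\
&=\|\nabla J(\bar\bx_k)\|^2+(1-\ell\eta)\|\bar\bu_k\|^2-\|\bar\bu_k-\nabla J(\bar\bx_k)\|^2 .
\end{align*}
Eq.~\ref{step} gives $\ell^2\eta^2\le\frac1{48}$, so $1-\ell\eta\ge\frac34$. Moreover,
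\[
\bar\bu_k-\nabla J(\bar\bx_k)=\bar\be_k+\frac1N\sum_i\big(\nabla J_i(\bx^i_k)-\nabla J_i(\bar\bx_k)\big),
\]
and by Lemma~\ref{l2} and Jensen's inequality this sequence has norm at most $Q+\ell\nK{\by}$. Summing the ascent step over $0\le k\le K$ and taking expectations,
\begin{equation}\label{ascent}
\nK{\nabla J(\bar\bx)}^2\le\frac{2\Delta}\eta-\tfrac34\nK{\bar\bu}^2+\tfrac43Q^2+4\ell^2\nK{\by}^2 .
\end{equation}

Finally, $\|\nabla J(\bx^i_k)\|\le\|\nabla J(\bar\bx_k)\|+\ell\|\by^i_k\|$. Therefore
\begin{align*}
K\,\E\|\nabla J(\tilde\bx_K)\|^2&\le\tfrac43\nK{\nabla J(\bar\bx)}^2+4\ell^2\nK{\by}^2\\
&\le\frac{8\Delta}{3\eta}-\nK{\bar\bu}^2+\tfrac{16}9Q^2+\tfrac{28}3\ell^2\nK{\by}^2&&\text{by Eq.~\ref{ascent}}\\
&\le\frac{8\Delta}{3\eta}-\nK{\bar\bu}^2+\tfrac52Q^2+\zeta^2&&\text{by Lemma~\ref{l3} and }\tfrac{28}3\ell^2\eta^2\le\tfrac14\\
&\le\frac{8\Delta}{3\eta}+\tfrac{15}4\nu^2+\tfrac72\zeta^2&&\text{by Eq.~\ref{loop}.}
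\end{align*}
The last line is at most $4(\Delta/\eta+\nu^2+\zeta^2)$, which is $K$ times the right side of Eq.~\ref{main}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor1}}
\begin{proof}
The third step-size condition gives $D\eta^2\le96/216<1$. Since $12844L^2+9792G^2C_\upsilon\ge102D$, the first gives
\[
D\eta^2\le\frac{(1-\lambda^2)^4}{102\lambda^2}\le\frac{16(1-\lambda)^4}{102\lambda^2}\le\frac{(1-\lambda)^4}{6\lambda^2}.
\]
So Theorem~\ref{thm} applies. As $\chi^2\le\frac1N\sum_i\|\nabla J_i(\bar\bx_0)\|^2$, the right side of Eq.~\ref{main} is at most the sum of the first four terms of the claimed bound.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor2}}
\begin{proof}
Here $N\beta=D\eta^2=(N^2/K)^{2/3}$, so Eq.~\ref{step} holds because $6^{3/2}<15$. In Eq.~\ref{main}, substitute $\eta K=(NK)^{2/3}/\sqrt D$, $N|\mathcal B|\beta K\ge(NK)^{2/3}$ and $\beta/N=(NK)^{-2/3}$. Each agent draws $|\mathcal B|+K-1\le2K$ trajectories, and the term of order $(NK)^{-2/3}$ dominates for large $K$. Jensen's inequality gives the last claim.
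\end{proof}

\begin{remark}\label{rem:hsgd}
The same argument proves Theorem~1 of \citet{xin}. Take $J$ to be the negative of their cost. There $\upsilon_i\equiv1$, and the variance bound and the mean-square bound of Lemma~\ref{l1}(b) are hypotheses, with $\ell$ equal to their $L$ and again $N\beta=48\ell^2\eta^2$. Their tracker is $\bv_{k+1}=\bW(\bv_k+\bu_k-\bu_{k-1})$, which multiplies the right side of Eq.~\ref{conv} by $\bA$. So $6\lambda^2$ becomes $6\lambda^4$ in Eq.~\ref{step}, and $8\lambda^2$ becomes $8\lambda^4$ in Eq.~\ref{main}. Their conditions $\ell\eta<1/(4\sqrt3)$ and $\ell\eta<(1-\lambda^2)^2/(90\lambda^2)$ imply the modified Eq.~\ref{step}, because $48\cdot16/90^2<1/6$. The modified Eq.~\ref{main} is termwise no larger than their bound.
\end{remark}

\end{document}
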